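\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Social efficiency of all equilibria in the minority game\\
with a switching cost and enough random traders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a small friction and a bounded amount of noise force rational agents
in the minority game to coordinate. Suppose that changing sides costs $0<c<1/2$ and
that $K$ of the $N$ agents are random traders. If $K$ is large enough in terms of
$c$ and the discount factor, independently of $N$, then \emph{every} equilibrium
brings the expected excess crowd down to $O(\sqrt K)$ within $O(\log N)$ days.
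Every agent then wins on a long-run fraction of days within $c$ of $1/2$. The agents
see the winning side, and may also receive arbitrary private and correlated guesses
about past total attendances. For agents who maximize each day's pay-off and odd
$K\ge3$, we find the exact critical cost $p=2^{-K}\binom{K}{\lfloor K/2\rfloor}$.
Below it, the long-run excess crowd is of order $N$ in the worst case over
information and equilibria, with a coefficient that vanishes continuously at the
order $(p-c)\ln[1/(p-c)]$. The convergence bound extends to any fixed number of
restaurants with capacities of order $N$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

In the minority game~\cite{CZ}, which descends from the El Farol bar
problem~\cite{Arthur}, $N=2M+1$ agents choose one of two sides each day without
communicating, and the less crowded side wins. If the majority has $M+1+\Delta$
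members, there are $\Delta$ fewer winners than there could have been. Coin tossing
gives an excess crowd $\Delta$ of order $\sqrt N$. The problem of social efficiency
is whether selfish agents can do much better, and how soon.

Several good strategies are known. Reents \textit{et al.}~\cite{RMK} obtained a
bounded excess by letting losers switch with a small probability. Dhar
\textit{et al.}~\cite{DSC} reduced the convergence time to order $\log\log N$ when
$\Delta$ is announced, and chose the switching probability so that a single cheater
gains nothing on the next day while $\Delta>0$. Biswas
\textit{et al.}~\cite{Biswas} asked whether $\Delta$ has to be known. They found a
continuous transition to a macroscopic excess when the agents overestimate it, and
argued that an annealing schedule works in time $\log N$ without knowing it. They
also proposed that a few random traders, who simply toss coins, keep the outcome
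fair at little cost. Rajpal and Dhar~\cite{RD} later gave a protocol that reaches a
perfectly fair and efficient cycle.

Each of these works prescribes a strategy for the population. This shows that a good
convention exists, but not that selfish agents must follow one. Rationality alone
does not make them do so. Coin tossing by everybody is a Nash equilibrium, and so is
the trapping state in which the same agents lose for ever~\cite{SD}. For very
patient agents, Renault \textit{et al.}~\cite{RSS} proved a folk theorem, by which
even pay-offs near zero for all can be sustained.

Here we give conditions under which no inefficient equilibrium is left. We keep the
$K$ random traders of Ref.~\cite{Biswas} and charge the other agents a cost
$0<c<1/2$, as small as we please, for changing sides. We assume only that these
agents are in equilibrium. They may use different strategies and have unlimited
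memory. They see the winning side, and may know past values of $\Delta$ exactly,
guess them, or not know them at all. If $K$ exceeds a bound that depends only on $c$
and the discount factor, then the expected excess falls to $O(\sqrt K)$ in
$O(\log N)$ days, and everybody's winning frequency is within $c$ of one half
(Theorem~\ref{thm:main}). Both ingredients are needed. For agents who maximize each
day's pay-off and odd $K\ge3$, we locate the boundary exactly and show that the
worst-case inefficiency has a continuous transition there
(Theorem~\ref{thm:transition}).

Some of our tools have a history. That noise in an aggregate signal makes
punishments ineffective is the principle of the anti-folk theorems for large
games~\cite{Green,Sabourian,FLP}. Our Lyapunov function is a smoothed Rosenthal
potential~\cite{Rosenthal}. Convexity of a potential was used to restrict correlated
equilibria by Neyman~\cite{Neyman}, and by Koessler \textit{et al.}~\cite{KST} for
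large games with continuous costs. The latter results determine the limiting
fractions of agents on each resource. They do not give an error bounded in $N$, and
the minority pay-off is discontinuous. The role of an agent's own market impact was
identified by Marsili \textit{et al.}~\cite{MCZ}. Switching costs in repeated games
were studied by Lipman and Wang~\cite{LW}, and Bianconi \textit{et al.}~\cite{BGMP}
showed that a transaction tax can lower the volatility of a minority game under a
particular learning rule. The main new step here is the proof of exponential
convergence in an arbitrary equilibrium. It rests on a conflict: the winning side
must remain hard to predict, whereas a large crowd that is not moving keeps it
fixed.

Section~\ref{sec:2} defines the game and treats the steady state and the dynamics
of the efficient phase. Section~\ref{sec:3} describes the transition that occurs
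when there are too few random traders, and Sec.~\ref{sec:4} discusses the results.
The Appendix covers more than two choices.

\section{Equilibrium strategies of the agents}\label{sec:2}

\subsection{The game with a switching cost}

Let $N=n+K=2M+1$, with $n,K\ge1$. As in Ref.~\cite{Biswas}, the $n$ strategic
agents are called chartists. On day $t\ge1$, chartist $i$ chooses a side
$s_i(t)=\pm1$, and the $K$ random traders choose fresh independent fair signs with
sum $\xi_t$. The initial sides $s_i(0)$ are arbitrary and may be random. We write
\begin{equation}
Y_t=\sum_{i=1}^n s_i(t),\qquad S_t=Y_t+\xi_t,\qquad
\sigma_t=\sgn S_t,\qquad \Delta(t)=\frac{|S_t|-1}{2},
\end{equation}
so that $\sigma_t$ is the majority side. Chartist $i$ receives the pay-off
\begin{equation}
g_i(t)=\frac{1-s_i(t)\sigma_t}{2}-c\,\one\{s_i(t)\ne s_i(t-1)\},
\end{equation}
a unit reward for winning less the cost of switching. Let $W_t$ be the number of
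chartists who switch on day $t$.

Before the first day and after each day, every chartist receives a private signal
from a finite set. Her first signal includes $s_i(0)$, and her signal after day $t$
includes $\sigma_t$. Given the past, the joint law of the $n$ signals after day $t$
may be any function of $S_1,\dots,S_t$ and of all earlier signals. We call such a
rule, together with the law of the first signals, an \emph{information structure}.
The one-bit information of Ref.~\cite{CZ} and the announced attendance of
Ref.~\cite{DSC} are examples. So are biased guesses with annealed or quenched errors
as in Ref.~\cite{Biswas}, to any finite precision, and correlated rumors. Signals
that reveal individual choices directly are excluded.

A strategy computes $s_i(t)$ from an independent private random seed and the signals
received so far. Her own past choices can be recomputed from these. An event is
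\emph{known to $i$ on day $t$} if it is determined by her seed and her signals before
that day's play. We write $\E[X;A]$ for $\E[X\one_A]$.

Fix a discount factor $0\le\delta<1$. The strategies form an \emph{equilibrium} if,
for every $i$, $t$ and event $A$ known to $i$ on day $t$, she cannot increase
\begin{equation}
\E\Big[\sum_{u\ge t}\delta^{\,u-t}g_i(u);\,A\Big]
\end{equation}
by changing her play on $A$ from day $t$ onwards. For $\delta>0$ this is ordinary
Nash equilibrium. For $\delta=0$ it says that she maximizes each day's expected
pay-off. Equilibria always exist. For $\delta=0$ one applies Nash's theorem day by
day, and for $\delta>0$ one takes a pointwise limit of behavior-strategy equilibria
of truncated games~\cite{FL}.

Let $\xi$ denote a sum of $K$ fair signs. Its largest point probability is
\begin{equation}\label{p}
p=2^{-K}\binom{K}{\lfloor K/2\rfloor}\le\frac1{\sqrt{K+1}},
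\end{equation}
and $p\sim\sqrt{2/(\pi K)}$ for large $K$. This measures how much one chartist can
influence the outcome. Our control parameter compares the cost with this influence:
\begin{equation}\label{gamma}
\gamma=(1-\delta)\,c-p\,\frac{1+\delta^2c}{1-\delta}.
\end{equation}
For $\delta=0$ it is $c-p$. For $0<c<1/2$ and any $\delta<1$, we have
$\gamma\ge(1-\delta)c/2$ as soon as $K\ge9c^{-2}(1-\delta)^{-4}$, whatever the value
of $N$.

\begin{theorem}\label{thm:main}
Let $0<c<1/2$, $0\le\delta<1$ and $\gamma>0$. The following hold for every $N$, every
information structure and every equilibrium.

(a) $\sum_{t\ge1}\E W_t\le\E|Y_0|/(2\gamma)$. In particular, the chartists almost
surely stop switching.

(b) Almost surely, each of the $N$ agents has a limiting frequency of wins in
$[1/2-c,\,1/2+c]$. Moreover,
\begin{equation}\label{limit}
\E|\xi|\le\lim_{t\to\infty}\E|S_t|\le\E|\xi|+2c\sqrt{\frac{K}{1-2c}}.
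\end{equation}

(c) With $C=512/(1-2c)^2$, for every $t\ge1$,
\begin{equation}\label{rate}
\E\Delta(t)\le C\sqrt K+N e^{-\gamma t/C}.
\end{equation}
\end{theorem}

No strategies can make $\E|S_t|$ smaller than $\E|\xi|$, which is of order $\sqrt K$.
Thus Eq.~(\ref{rate}) reaches the best possible order in time
$C\gamma^{-1}\ln N$, and for small $c$ the limit in Eq.~(\ref{limit}) is within a
factor $1+O(c)$ of the best possible value.

\subsection{Deviating for a single day}

We use only deviations that change one day's choice. The two lemmas of this
subsection hold for either sign of $\gamma$.

\begin{lemma}\label{lem:one}
In an equilibrium, if $A$ is known to chartist $i$ on day $t$, then
\begin{equation}\label{any}
\E[s_i(t)\sigma_t;A]\le(2c-\gamma)\Prob(A).
\end{equation}
If, in addition, $s_i(t)\ne s_i(t-1)$ throughout $A$, then
\begin{equation}\label{mover}
\E[s_i(t)\sigma_t;A]\le-\gamma\,\Prob(A).
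\end{equation}
\end{lemma}

\begin{proof}
Let her play $-s_i(t)$ on day $t$ when $A$ occurs, and use her original rule on all
other occasions. Since the binomial law is unimodal, $\xi$ and $\xi+2$ are at total
variation distance $p$. We can therefore couple the original and the altered plays as
follows. They agree before day $t$, and they agree for ever off $A$. On $A$, with
conditional probability $1-p$, the sum of the random traders in the altered play is
$\xi_t+2s_i(t)$. In that case $S_t$ is the same in both plays, and we take all signals
and all later choices to be the same too. Her reward then changes by
$s_i(t)\sigma_t$ on day $t$, and is unchanged afterwards.

With conditional probability $p$ the coupling fails. Compared with the successful
case, she then loses at most one unit of reward on each day $u\ge t$, and at most $c$
in costs on each day $u\ge t+2$. The discounted total is at most
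$(1+\delta^2c)/(1-\delta)$.

In either case her cost on day $t+1$ rises by at most $c$. Her cost on day $t$ falls
by $c$ if she had planned to switch, and rises by $c$ otherwise. Her gain is thus at
least
\[
\E[s_i(t)\sigma_t;A]-\Big(\pm c+\delta c+p\,\frac{1+\delta^2c}{1-\delta}\Big)\Prob(A).
\]
The plus sign is always valid, and the minus sign is valid if she switches
throughout $A$. In equilibrium the gain cannot be positive.
\end{proof}

We now add these inequalities over the population. Define
\begin{equation}
\Phi(y)=\E|y+\xi|,\qquad \psi(y)=\E\,\sgn(y+\xi).
\end{equation}
The function $\psi$ is odd and nondecreasing. The function $\Phi$ is even and convex,
and
\begin{equation}\label{phi}
\E|\xi|\le\Phi(y)\le|y|+\E|\xi|\le|y|+\sqrt K.
\end{equation}
Let $\G_t$ be the $\sigma$-field generated by the public record
$\sigma_1,\dots,\sigma_t$, with $\G_0$ trivial, and put
\begin{equation}
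V_t=\E[\Phi(Y_t)\mid\G_t].
\end{equation}
This is the fluctuation as estimated by an observer who sees only the winning sides.
We have $0\le V_t\le N$, and $\E V_t=\E|S_t|$ for $t\ge1$.

\begin{lemma}\label{lem:two}
In an equilibrium, for all $t\ge1$,
\begin{align}
\E[V_t+2\gamma W_t\mid\G_{t-1}]&\le V_{t-1},\label{drift}\\
\big|\E[\sigma_t\mid\G_{t-1}]\big|&\le2c-\gamma.\label{noarb}
\end{align}
\end{lemma}

\begin{proof}
Fix a public record $h$ of length $t-1$ with positive probability. Apply
Eq.~(\ref{mover}) to the event that $h$ occurs and $i$ switches on day $t$. The sum
of $s_i(t)$ over those who switch is $(Y_t-Y_{t-1})/2$, so
\[
\E[(Y_t-Y_{t-1})\sigma_t\mid h]\le-2\gamma\,\E[W_t\mid h].
\]
By convexity of the absolute value,
\begin{equation}\label{convex}
|Y_t+\xi_t|-|Y_{t-1}+\xi_t|\le(Y_t-Y_{t-1})\sigma_t.
\end{equation}
Since $\xi_t$ is independent of $(\sigma_1,\dots,\sigma_{t-1},Y_{t-1},Y_t)$, the left
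side has conditional mean $\E[\Phi(Y_t)-\Phi(Y_{t-1})\mid h]$. This proves
Eq.~(\ref{drift}).

Next put $a=2c-\gamma>0$ and $m=\E[\sigma_t\mid h]=\E[\psi(Y_t)\mid h]$. Apply
Eq.~(\ref{any}) to the event that $h$ occurs and $s_i(t)=+1$. There are $(n+Y_t)/2$
such chartists, so
\[
0\ge\E[(\psi(Y_t)-a)(n+Y_t)\mid h]\ge(m-a)\,\E[n+Y_t\mid h].
\]
The second inequality holds because two nondecreasing functions of $Y_t$ have
nonnegative covariance. If the last expectation is positive, then $m\le a$. If it is
zero, then $m=\psi(-n)\le0$. Exchanging the two sides gives $m\ge-a$.
\end{proof}

\subsection{The efficient phase}

We assume the hypotheses of Theorem~\ref{thm:main} in this subsection.

\subsubsection{Steady state}

Summing the expectation of Eq.~(\ref{drift}) and using Eq.~(\ref{phi}), we get
\[
2\gamma\sum_{t=1}^{T}\E W_t\le\E\Phi(Y_0)-\E\Phi(Y_T)\le\E|Y_0|.
\]
This proves part (a). Almost surely each $s_i(t)$ is eventually equal to a constant
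$s_i(\infty)$, and $Y_t$ to a constant $Y_\infty$.

The variables $\sigma_t-\psi(Y_t)$ are bounded martingale differences for the
complete history of the game. The variables $\sigma_t-\E[\sigma_t\mid\G_{t-1}]$ are
bounded martingale differences for the public record. The time averages of both tend
to zero almost surely. Hence the time average of $\sigma_t$ tends to
$\psi(Y_\infty)$, and Eq.~(\ref{noarb}) gives
\begin{equation}\label{frozen}
|\psi(Y_\infty)|\le2c.
\end{equation}
Chartist $i$ wins with frequency $[1-s_i(\infty)\psi(Y_\infty)]/2$, which is within
$c$ of $1/2$.

Given the past and $Y_t$, a random trader wins with probability $[1-q(Y_t)]/2$, where
$q(Y_t)$ is the probability that the other $N-1$ agents are tied. Point
probabilities of a sum of $K-1$ fair signs are at most $2p$, and $\gamma>0$ implies
$p<c$. So $q\le2c$, and the same martingale argument gives her a limiting frequency
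in $[1/2-c,\,1/2]$.

Finally, if $y$ has the parity of $n$, then $y+\xi\ne0$ and
$1-|\psi(y)|=\Prob(|\xi|>|y|)$. Chebyshev's inequality and Eq.~(\ref{frozen})
therefore give $Y_\infty^2\le K/(1-2c)$. By convexity,
$\Phi(y)\le\Phi(0)+y\psi(y)$. Since $\E|S_t|=\E\Phi(Y_t)$ tends to
$\E\Phi(Y_\infty)$, Eq.~(\ref{limit}) follows. This proves part (b).

\subsubsection{Approach to the steady state}

Equation~(\ref{drift}) does not by itself give a rate, since the chartists might
hardly move. But in that case a large crowd stays on one side, and most of the
weight in $V_t$ comes from plays on which the majority repeats itself. By
Eq.~(\ref{noarb}), the majority changes with a sizeable probability, and when it
does the estimate $V_t$ must drop sharply. So either $V_t$ drifts down or it has
large relative fluctuations. Both lower the mean of $\sqrt{V_t}$. Taking the square
root of a martingale to detect its fluctuations is a classical
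device~\cite{Kakutani}.

\begin{lemma}\label{lem:three}
Let $V_t\in[0,N]$ be adapted to a filtration $\G_t$, let $w_t\ge0$ be integrable, and
suppose that $\E[V_t+\gamma w_t\mid\G_{t-1}]\le V_{t-1}$, where $0<\gamma\le1$. Let
$L\ge1$ be an integer, $0<\rho<1$ and $R>0$. Suppose that for each $t\ge0$ there is
an event $B\in\G_{t+L}$ with
\begin{equation}\label{hyp}
\Prob(B\mid\G_t)\le\rho,\qquad
\E[V_{t+L}\one_{B^c}\mid\G_t]\le R+\E\Big[\sum_{u=t+1}^{t+L}w_u\,\Big|\,\G_t\Big].
\end{equation}
Then, with $\beta=(1-\rho)^2/32$,
\begin{equation}
\E V_t\le R/\beta+2N e^{-\gamma\beta t/(2L)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=1-\gamma\beta/2$. We first show that
\begin{equation}\label{contract}
\E\big[\sqrt{V_{t+L}}\mid\G_t\big]\le\kappa\sqrt{V_t}
\qquad\text{whenever }V_t>R/\beta.
\end{equation}
Write $v=V_t$, and let $w$ be the last conditional expectation in Eq.~(\ref{hyp}).
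Then $\E[V_{t+L}\mid\G_t]\le v-\gamma w$. If $w\ge\beta v$, Jensen's inequality bounds
the left side of Eq.~(\ref{contract}) by
$\sqrt{(1-\gamma\beta)v}\le\kappa\sqrt v$. If $w<\beta v$, we apply the
Cauchy--Schwarz inequality separately on $B$ and on $B^c$, and obtain the bound
\[
\sqrt{\rho v}+\sqrt{R+w}\le\big(\sqrt\rho+\sqrt{2\beta}\big)\sqrt v
\le\Big(1-\frac{1-\rho}{4}\Big)\sqrt v\le\kappa\sqrt v.
\]

Let $\tau$ be the first time among $0,L,2L,\dots$ at which $V_\tau\le R/\beta$.
Induction with Eq.~(\ref{contract}) gives
$\E[\sqrt{V_{jL}};\tau>jL]\le\kappa^j\sqrt N$, and hence
$\E[V_{jL};\tau>jL]\le\kappa^jN$. Since $V_t$ is a supermartingale,
$\E[V_{jL};\tau\le jL]\le R/\beta$. Take $j=\lfloor t/L\rfloor$, and use
$\E V_t\le\E V_{jL}$ and $\kappa\ge1/2$.
\end{proof}

To prove part (c), take $w_t=2W_t$, $L=2$ and $B=\{\sigma_{t+1}=\sigma_{t+2}\}$. By
Eq.~(\ref{noarb}) we may take $\rho=1/2+c$. Off $B$, the numbers $S_{t+1}$ and
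$S_{t+2}$ have opposite signs. If $S_{t+1}<0<S_{t+2}$, then
\[
-\xi_{t+2}<Y_{t+2}\le Y_{t+1}+2W_{t+2}<2W_{t+2}-\xi_{t+1},
\]
and the other case is symmetric. By Eq.~(\ref{phi}), off $B$ we therefore have
\[
\Phi(Y_{t+2})\le2W_{t+2}+|\xi_{t+1}|+|\xi_{t+2}|+\sqrt K.
\]
As $B\in\G_{t+2}$, the variable $V_{t+2}$ in Eq.~(\ref{hyp}) can be replaced by
$\Phi(Y_{t+2})$. The two noise terms are independent of $\G_t$, so
Eq.~(\ref{hyp}) holds with $R=3\sqrt K$. Now $\beta=(1-2c)^2/128$ and
$\E\Delta(t)\le\E V_t/2$, which gives Eq.~(\ref{rate}). The proof of
Theorem~\ref{thm:main} is complete.

The order $\log N$ cannot be improved, by a counting argument. Suppose that the
chartists start on one side, see only the winning sides and use the same rule with
identically distributed seeds. Equilibria of this kind exist by the symmetric form
of Nash's theorem. When the rule is run against any one of the $2^{t-1}$ fixed
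records, it gives $n$ independent and identically distributed choices. Their sum
takes any given value $|y|\le n/2$ with probability $O(n^{-1/2})$, whatever their
bias. Thus $\Prob(|Y_t|\le r)=O(2^tr/\sqrt n)$ for $1\le r\le n/2$. For fixed $K$
and $c$, an expected excess of order $\sqrt K$ then requires
$t\ge\frac12\log_2N-O(1)$.

Exact rationality is not essential. Suppose that a chartist may overlook deviations
that gain at most $\zeta\,\Prob(A)$. Then Lemma~\ref{lem:one} holds with
$\gamma-\zeta$ in place of $\gamma$, and so does Theorem~\ref{thm:main} if
$\zeta<\gamma$.

\section{Effect of too few random traders}\label{sec:3}

The order parameter of Ref.~\cite{Biswas} is the steady-state value of $\Delta/M$
under a prescribed strategy. Its counterpart for rational agents is the worst case
\begin{equation}
O_s=\limsup_{N\to\infty}\ \sup\ \limsup_{T\to\infty}\,
\frac1T\sum_{t=1}^T\frac{\E\Delta(t)}{M}.
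\end{equation}
Here $K$, $c$ and $\delta$ are fixed, and the supremum is over all information
structures and equilibria. Ranging over all information in this way follows the idea
of correlated equilibrium~\cite{Aumann,BM}. Theorem~\ref{thm:main} gives $O_s=0$
under its hypotheses.

\begin{theorem}\label{thm:transition}
Let $K\ge3$ be odd and $0<c<1/2$.

(a) If $\delta=0$ and $c\ge p$, then in every equilibrium the upper limit of the time
average of $\E\Delta(t)$ is at most $K$. Hence $O_s=0$.

(b) If $\delta=0$ and $c<p$, then $O_s>0$. For $\varepsilon=p-c\le p/2$,
\begin{equation}\label{critical}
C_K^{-1}\,\varepsilon\ln(1/\varepsilon)\le O_s\le C_K\,\varepsilon\ln(1/\varepsilon),
\end{equation}
where $C_K$ depends only on $K$.

(c) For any $0\le\delta<1$, if $c<p/(1+\delta)$, then
$O_s\ge[p-(1+\delta)c]/(1+p)>0$.
\end{theorem}

Since $K$ is odd, $n$ is even, and $p=\Prob(\xi=1)\le3/8$. If chartist $i$ reverses
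her choice on day $t$ while all other choices stay fixed, her reward on that day
changes by exactly
\begin{equation}\label{flip}
s_i(t)\sigma_t-\one\{S_t=s_i(t)\}.
\end{equation}
The last term is her market impact: when the others are tied, she loses on either
side.

\subsection{Upper bound on the order parameter}

Let $\delta=0$, $\varepsilon=\max(p-c,0)$ and $Z_t=W_t\one\{|Y_t|>K+1\}$. A chartist
who cancels a planned switch gains the amount in Eq.~(\ref{flip}) and saves $c$.
Given the past and all chartists' choices, the event $S_t=s_i(t)$ has probability at
most $p$, and it is impossible when $|Y_t|>K+1$. Summing the equilibrium conditions
over those who switch and using Eq.~(\ref{convex}), we find
\[
\tfrac12\E[\Phi(Y_t)-\Phi(Y_{t-1})]\le(p-c)\,\E[W_t-Z_t]-c\,\E Z_t
\le\varepsilon n-c\,\E Z_t.
\]
The left side telescopes, so
\begin{equation}\label{budget}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E Z_t\le\frac{\varepsilon n}{c}.
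\end{equation}

For integers $t\ge L\ge1$ we claim that
\begin{equation}\label{window}
|Y_t|\le K+1+n\,\one\{\sigma_{t-L+1}=\dots=\sigma_t\}+2\sum_{u=t-L+1}^{t}Z_u.
\end{equation}
By symmetry it suffices to consider $Y_t>K+1$. If $Y_u>K+1$ on all $L$ days, then all
$L$ majority signs are positive. Otherwise, start from the last of these days on
which $Y_u\le K+1$. On each later day $v\le t$ we have $W_v=Z_v$, and $Y$ rises by at
most $2Z_v$. This proves the claim.

By Eq.~(\ref{noarb}), a majority repeats with conditional probability at most
$(1+c+p)/2\le15/16$. Also $2\Delta(t)\le|Y_t|+K-1$ and $n\le2M$.
Equations~(\ref{budget}) and (\ref{window}) now give, for every $L$,
\begin{equation}
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\Delta(t)
\le K+M\Big[\Big(\frac{15}{16}\Big)^{L-1}+\frac{2L\varepsilon}{c}\Big].
\end{equation}
If $\varepsilon=0$, letting $L\to\infty$ proves part (a). If
$0<\varepsilon\le p/2$, the choice $L=1+\lceil16\ln(1/\varepsilon)\rceil$ proves the
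upper bound in Eq.~(\ref{critical}).

\subsection{Herding sustained by rumors}

For the lower bounds we take $n>K+1$ and let the private signals advise each
chartist what to do next. Call a day \emph{balanced} if $Y_t=0$, and a \emph{herd
day} if $|Y_t|=n$. The mean of Eq.~(\ref{flip}) over the random traders is $-p$ on a
balanced day and $+1$ on a herd day. On a balanced day $\sigma_t$ is a fair sign. On
a herd day $\Delta(t)/M\to1$ as $N\to\infty$.

Let $\delta=0$ and $\varepsilon=p-c>0$, and put
\begin{equation}
f=\varepsilon/16,\qquad L=1+\lfloor\log_4(p/\varepsilon)\rfloor,
\qquad\text{so that}\quad 4^{L+1}f\le p.
\end{equation}
Start from a balanced configuration. The advice follows a Markov chain.
\begin{itemize}
\item After a balanced day, nobody is told to switch with probability $1/2$, and
everybody is told to switch with probability $1/2-f$. For each of the two sides,
with probability $f/2$, exactly the chartists on that side are told to switch. This
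starts a herd.
\item A herd stays in place for $L$ days. A uniformly chosen half of it is then told
to switch, which restores the balance.
\end{itemize}
Each chartist sees only her initial side, her own advice and the majority signs. We
check that obedience is optimal for her when the others obey.

Suppose that she is told to switch. If the previous day was balanced, her gain from
disobeying, weighted by the transition probabilities, is
\[
\big(\tfrac12-f\big)(c-p)+\tfrac f2(1+c)\le-\tfrac{\varepsilon}{4}+\tfrac{3f}{4}<0.
\]
The only other possibility is that a herd has just ended, and then her gain is
$c-p<0$. So she obeys.

Suppose that she is told to stay on day $t$, and let $I$ be her observations
concerning the days up to $t-1$. Let $b$ be the probability that $I$ occurs and day
$t-1$ is balanced. Let $h_k$ be the probability that $I$ occurs and day $t-1$ is the
$k$th day of a herd. We claim that
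\begin{equation}\label{odds}
h_k\le4^kf\,b.
\end{equation}
We may assume $h_k>0$, so that the last $k-1$ pieces of advice in $I$ are to stay.
Let $b'$ be the probability that day $t-1-k$ is balanced and that her observations
up to that day agree with $I$. The side of the herd is determined by $I$, so
$h_k\le b'f/2$. The same observations can also arise on $k$ balanced days. There the
first piece of advice has probability at least $1/2-f\ge1/4$, while each later piece
of advice and each of the $k$ signs has probability $1/2$. Hence
$b\ge4^{-k}b'/2$, which proves Eq.~(\ref{odds}).

Her gain from disobeying is always at most $1$. Weighted by probabilities, it is
therefore at most
\[
b\Big[-\frac{p+c}{2}+\frac f2(1-c)\Big]+\sum_{k=1}^Lh_k
\le-\frac{bp}{3}+\frac{4^{L+1}f\,b}{3}\le0.
\]
So she obeys in this case too, and obedience is an equilibrium.

Balanced stretches have mean length $1/f$, and herds have length $L$. Since
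$fL\le1$,
\begin{equation}
O_s\ge\frac{fL}{1+fL}\ge\frac{\varepsilon L}{32}.
\end{equation}
This completes the proof of part (b). The logarithm in Eq.~(\ref{critical}) is the
number of days for which a rare herd can pass for an ordinary run of the random
traders.

\subsection{Agents with a longer horizon}

For part (c), let $f=[p-(1+\delta)c]/(1+p)$. On each day, independently, the advised
configuration is a uniformly chosen balanced one with probability $1-f$, and a herd
on a uniformly chosen side with probability $f$. A chartist's own advice is a fair
sign in both cases, and the past says nothing about the present configuration. If
the others obey, each day of disobedience therefore changes her expected reward by
$f-(1-f)p$, whatever she has done before. It can save at most one switch on that day
and one on the next, worth $(1+\delta)c$ together. The sum of these amounts is zero,
so no strategy does better than obedience. A fraction $f$ of the days are herd days,
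and Theorem~\ref{thm:transition} is proved.

\section{Summary and discussion}\label{sec:4}

We have shown that social efficiency in the minority game can be a consequence of
self-interest alone, once there is a switching cost $0<c<1/2$ and there are enough
random traders that $\gamma>0$. The random traders hide any single deviation, so
that neither market impact nor the threat of punishment can support a bad
convention. The cost ensures that a chartist moves only when she expects to leave
the majority, so that her move lowers the fluctuation on average. The need to keep
the winning side unpredictable then forces exponential convergence. None of this
depends on how well the agents can guess the excess crowd.

For agents who maximize each day's pay-off and odd $K\ge3$, the guarantee is lost
exactly below $c=p$. For a small cost this means that about $2/(\pi c^2)$ random
traders are necessary and sufficient, however large the population. The worst-case
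order parameter vanishes at this point with exponent one, as in the transition of
Ref.~\cite{Biswas}, but with a logarithmic correction.

Some questions remain open. For fixed $\delta>0$ and large odd $K$, our bounds place
the critical cost between $p/(1+\delta)$ and $3p/[2(1-\delta)^2]$. This gives its
order $K^{-1/2}$ but not its dependence on $\delta$. Our inefficient equilibria use
correlated private signals, and we do not know the threshold when the agents see
only the winning side. Finally, the theorems describe play in an equilibrium. They
do not say how a population comes to adopt one.

\appendix
\section{General number of restaurants}

The convergence proof extends to many choices, in a version of the Kolkata paise
restaurant problem~\cite{KPR} with large capacities. There are $D\ge2$ restaurants
with integer capacities $m_1,\dots,m_D$. An agent wins one unit if the attendance at
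her restaurant does not exceed its capacity, and a chartist pays $c$ for each change
of restaurant. The random traders choose uniformly.

Now $Y_t$ and $\xi_t$ are the attendance vectors of the chartists and of the random
traders, and $X_t=Y_t+\xi_t$. The public record consists of the indicators
$b_t^d=\one\{X_t^d>m_d\}$ of overcrowding. Signals include this record, and their
law may depend on $X_1,\dots,X_t$ and on earlier signals. The misallocation is
\begin{equation}
U(x)=\min\Big\{\sum_d(x^d-m_d)_+,\ \sum_d(m_d-x^d)_+\Big\}
=\sum_d(x^d-m_d)_+-\Big(N-\sum_dm_d\Big)_+,
\end{equation}
where $\sum_dx^d=N$. It counts the surplus agents for whom there are empty seats
elsewhere. For $D=2$ and $m_1=m_2=M$ it equals $\Delta$.

\begin{theorem}
Let $0<c<1/2$ and $0\le\delta<1$. Suppose that $m_d\ge\alpha N$ for all $d$ and
$K\le\alpha N/2$, where $\alpha>0$. Define $\gamma$ by Eq.~(\ref{gamma}) with
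$p=\sqrt{D/(2K)}$, and suppose that $\gamma>0$. Then, for every information structure
and every equilibrium,
\begin{equation}
\E U(X_t)\le C\sqrt K+2Ne^{-\gamma t/C},
\end{equation}
where $C$ depends only on $D$, $\alpha$ and $c$.
\end{theorem}

\begin{proof}
Consider shifting one unit of $\xi$ from restaurant $d$ to restaurant $e\ne d$.
Condition on the other coordinates, and hence on $J=\xi^d+\xi^e$. By Eq.~(\ref{p}),
the shift changes the conditional law by at most $(J+1)^{-1/2}$ in total variation.
As $J$ is binomial with parameters $K$ and $2/D$, we have
$\E(J+1)^{-1}\le D/(2K)$. So the shift changes the law of $\xi$ by at most $p$.

The proof of Lemma~\ref{lem:one} now applies to a chartist who plans to visit $d$
throughout $A$ and visits $e$ instead. It gives
\begin{equation}\label{many}
\E[b_t^d-b_t^e;A]\le2c\,\Prob(A),
\end{equation}
and the right side can be replaced by $-\gamma\Prob(A)$ if she was at $e$ on day
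$t-1$ throughout $A$.

Put $\Phi(y)=\E U(y+\xi)$ and $V_t=\E[\Phi(Y_t)\mid\G_t]\in[0,N]$. By convexity,
\[
U(Y_t+\xi_t)-U(Y_{t-1}+\xi_t)\le\sum_db_t^d\,(Y_t^d-Y_{t-1}^d).
\]
The right side is the sum of $b_t^{\rm new}-b_t^{\rm old}$ over the chartists who
move. The stronger form of Eq.~(\ref{many}) thus gives
$\E[V_t+\gamma W_t\mid\G_{t-1}]\le V_{t-1}$.

Summing Eq.~(\ref{many}) over the chartists at $d$ gives
\[
\E[Y_t^d\,(b_t^d-b_t^e-2c)\mid\G_{t-1}]\le0.
\]
If $d$ is overcrowded and $e$ is not, then $Y_t^d\ge m_d-K\ge\alpha N/2$, and the
integrand is at least $(1-2c)\alpha N/2$. It is always at least $-2N$. This event
therefore has conditional probability at most $\rho_1=4/[4+(1-2c)\alpha]<1$.

Choose $L$ with $D^2\rho_1^L\le1/2$. Let $B$ be the event that, during the days
$t+1,\dots,t+L$, some restaurant is always overcrowded and some other restaurant
never is. Then $\Prob(B\mid\G_t)\le1/2$.

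Off $B$ there are two cases. In the first, every restaurant $d$ is within capacity on
some day $u_d$ of this window. Let $\xi'$ be an independent copy of $\xi$. Then
$(Y_{t+L}^d+\xi'^d-m_d)_+$ is at most the number of chartists' arrivals at $d$ in the
window, plus $|\xi'^d-\xi_{u_d}^d|$. In the second case, every restaurant is
overcrowded on some day $u_d$, and the same bound holds for
$(m_d-Y_{t+L}^d-\xi'^d)_+$, with departures in place of arrivals. In both cases,
\[
U(Y_{t+L}+\xi')\le\sum_{u=t+1}^{t+L}W_u+\sum_{u=t+1}^{t+L}\sum_d|\xi'^d-\xi_u^d|.
\]
Given $\G_t$, each term of the double sum has mean at most $\sqrt{2K/D}$. Hence
Lemma~\ref{lem:three} applies with $w_t=W_t$, $\rho=1/2$ and $R=L\sqrt{2KD}$. Since
$\E V_t=\E U(X_t)$, the theorem follows.
\end{proof}

\end{document}
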